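# Integral Survivable Network Design in Almost-Linear Time per Unit of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a fast approximation algorithm for the *integer* survivable network design problem with pairwise edge-connectivity requirements and upper bounds on edge multiplicities. Assume that requirements are bounded by a polynomial in the number $m$ of edges. Let $\Delta$ be the largest amount by which the connectivity of a pair has to be raised, so that $\Delta$ is at most the largest requirement $r$. After sorting the demands, our deterministic algorithm takes $\Delta\,\epsilon^{-1}m^{1+o(1)}$ time. It satisfies all cut and box constraints exactly, at cost at most $(3+\epsilon)(1+\frac12+\dots+\frac1\Delta)$ times the value of the LP relaxation.

For bounded requirements this is a constant-factor approximation in almost-linear time. To our knowledge, earlier constant-factor algorithms need quadratic time already for requirements in $\{0,1,2\}$. We also obtain randomized algorithms for element connectivity and vertex connectivity, with guarantees $O(\log 2r)$ and $O(r^3\log 2r\log n)$ and running time almost linear up to a factor $r^{O(1)}$.

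The proof has two parts. We cover any uncrossable family by a primal-dual method that examines the family only polylogarithmically often and needs no reverse deletion. We then show that, for cut requirements, each examination reduces to a few cut trees and maximum flows.

## 1 Introduction

**Problem Statement.** An instance of *survivable network design* (SND) consists of a graph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c\ge0$, integer bounds $u$, and $k$ demand pairs $ab$ with positive integer requirements $r(a,b)\le r$. Let $f(S)$ be the largest requirement of a pair separated by $S$, or $0$ if there is none. We seek a cheapest integer solution of

$$
\min\ c^\top x\quad\text{s.t.}\quad x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\qquad 0\le x\le u. \tag{LP}
$$

We assume that (LP) is feasible and write OPT for its fractional optimum. Let $\Delta\le r$ be the largest violation of a constraint when the edges of cost zero are taken at their upper bounds and no other edge is taken.

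Fleischer [9] finds an exactly feasible $(1+\epsilon)$-approximate solution of (LP), for $u=1$, in roughly $\epsilon^{-2}m(m+n\min\{n,k\})$ time. The purpose of that scheme is to speed up algorithms for the integer problem. However, the rounding algorithm of Jain [14] solves a long sequence of linear programs, so even a linear-time LP solver would not make it fast. The obstacle is also pointed out in [3]. We address the integer problem directly.

**Our Contribution.** Let $H_\Delta=1+\frac12+\dots+\frac1\Delta$, and let $1/m\le\epsilon\le1$.

**Theorem 1.1** *If $r$ is bounded by a polynomial in $m$, a deterministic algorithm finds an integer solution of (LP) of cost at most $(3+\epsilon)H_\Delta\,\mathrm{OPT}$ in time $\Delta\,\epsilon^{-1}m^{1+o(1)}+O(k\log k)$.*

The case $\Delta=1$ asks to raise by one the connectivities of chosen pairs in an existing network. For this case we obtain a $(3+\epsilon)$-approximation in almost-linear time, even when the existing connectivities are large and unequal.

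In the *element connectivity* problem, demands join terminals, and the paths for a pair may share neither edges nor nonterminals. In the *vertex connectivity* problem they must be internally vertex disjoint.

**Theorem 1.2** *There are Monte Carlo algorithms, running in time $r^{O(1)}\epsilon^{-1}(m+k)^{1+o(1)}$, that approximate the element connectivity problem within $(3+\epsilon)H_r$ and the vertex connectivity problem within $O(r^3\log 2r\,\log n)$.*

These results have two limitations. We do not match the factor $2$ of iterated rounding, or the constant in the factor $2H_r$ of the slower primal-dual algorithm. Also, the time in Theorem 1.1 is almost linear only if $\Delta=m^{o(1)}$.

As in [12, 21], we raise connectivity one unit at a time by growing dual variables on minimal violated sets, called cores. That method is sequential in two places: the cores must be updated after every new edge, and every edge must afterwards be tested for redundancy.

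Section 2 removes both. Each core grows inside the lattice of violated sets that contain no other core, and it pauses when it leaves that lattice. Paused cores merge or vanish, so few recomputations are needed. Pruning only follows parent pointers.

Section 3 represents all these lattices at once in nearly linear space. The difficulty is that one lattice may mix minimum cuts of many pairs and of many different values. We prove that its members nevertheless meet a suitable set of terminals in a *chain*. The whole lattice is then described by a single flow.

**Related Work.** The primal-dual method for uncrossable families is due to Williamson, Goemans, Mihail and Vazirani [21]. Goemans et al. [12] derived the factor $2H_r$, and we use their order of augmentation. The implementation by Gabow, Goemans and Williamson [11] takes roughly $r^2n^2$ time. Feldmann et al. [8] obtain a factor $2+\epsilon$ from polynomially many approximate LP solutions.

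Near-linear time is known for Steiner forest [5]. It is also known when *all* pairs of vertices have the same small requirement [22]; see [3] for larger uniform requirements. For element connectivity, polynomial-time algorithms achieve $2H_r$ [15] and $2$ [10]. Chuzhoy and Khanna [4] reduce vertex connectivity to element connectivity.

Several of our tools have earlier sources. The lattices above are the halo families of [7, 18]. Geometrically increasing periods of dual growth are used for distributed Steiner forest in [17]. Lemma 3.6 follows the maximal isolating cut method of He, Huang and Saranurak [13]. Minimum Steiner cuts of a single value are described by Dinitz and Vainshtein [6].

### 1.1 Preliminaries and Notation.

A set $S$ *splits* a set $W$ if $W$ has elements both inside and outside $S$. An edge or hyperedge *crosses* $S$ if $S$ splits it, and $\delta(S)$ is the set of those that do. We assume $n=O(m)$, and an arithmetic operation on costs counts as one step.

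A family $\mathcal F$ of nonempty proper subsets of $V$ is *uncrossable* if, for all $P,Q\in\mathcal F$, either $P\cap Q,P\cup Q\in\mathcal F$ or $P\setminus Q,Q\setminus P\in\mathcal F$. For an edge set $A$, let $\mathcal F(A)$ consist of the members that no edge of $A$ crosses. This family is again uncrossable. If it is empty, $A$ *covers* $\mathcal F$.

A *core* is a minimal member of $\mathcal F$. The *halo* of a core $C$ is the family of members that contain $C$ and no other core. An *atom* is a maximal set that no member splits. The atoms partition $V$.

**Lemma 1.3** *Every core is an atom. Every halo is closed under union and intersection.*

*Proof:* For a core $C$ and a member $S$, one of $C\cap S$ and $C\setminus S$ is a member, and so equals $C$. If $P$ and $Q$ lie in one halo, then $P\setminus Q$ contains no core and is not a member. Hence $P\cap Q$ and $P\cup Q$ are members, and they meet no other core. ∎

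If some member of the halo of $C$ contains $v$, then $\mathrm{cl}_C(v)$ denotes the smallest such member.

Let $d$ be the cut function of a hypergraph with positive capacities. The inequalities

$$
d(P)+d(Q)\ge d(P\cap Q)+d(P\cup Q),\tag{1}
$$
$$
d(P)+d(Q)\ge d(P\setminus Q)+d(Q\setminus P)\tag{2}
$$

hold for each hyperedge separately. Let $\lambda(a,b)$ be the minimum capacity of an $a$-$b$ cut, with $\lambda(a,a)=\infty$. We identify a cut with either of its sides. For any $P,Q$, the function $f$ satisfies the reverse of (1) or the reverse of (2) [12, 14]. Consequently, if $f-d\le D$ everywhere and $D\ge1$, then

$$
\{S: f(S)-d(S)=D\}\tag{3}
$$

is uncrossable.

A *cut tree* for a terminal set $Z$ is a weighted tree on $Z$ with two properties. The weight of each edge is the minimum capacity of a cut inducing the same bipartition of $Z$. The lightest edge between $a$ and $b$ has weight $\lambda(a,b)$.

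## 2 Covering an Uncrossable Family in Few Rounds

Let $\mathcal F$ be a nonempty uncrossable family, covered by a set $E'$ of at most $m$ edges of positive cost. Let $\tau$ be the minimum cost of a fractional cover supported on $E'$.

Given $y\ge0$ indexed by $\mathcal F$, the *load* of $e$ is $\sum_{S:e\in\delta(S)}y_S$. An edge is *tight* if its load equals its cost. We keep all loads at most the costs, so $\sum_Sy_S\le\tau$ by weak duality.

Let $\beta$ be the least number such that the edges of cost at most $\beta$ cover $\mathcal F$. Then $\beta\le\tau\le m\beta$.

### 2.1 The Approximation Algorithm.

Algorithm `Cover` appears in Figure 1. It proceeds in *windows*, each of which consists of *rounds*. The *depth* of a vertex is the dual raised during the current window on sets containing it. Depth never exceeds the window's height $h$. A core is *awake* if all its vertices have depth less than $h$.

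```
Cover(F, E', c, ε)
(1)  y ← 0, A ← ∅, h ← εβ/n
(2)  while F(A) is nonempty                                – window –
(3)    set all depths to 0
(4)    while F(A) has an awake core                        – round –
(5)      compute the cores and halos of F(A)
(6)      for each awake core C in turn, set U ← C and repeat:
(7)        raise y_U until a vertex of U has depth h
             or an edge of E' crossing U is tight
(8)        if a vertex of U has depth h, stop
(9)        take a tight edge e crossing U, with end v outside U
(10)       if cl_C(v) exists and avoids the earlier moats of this round,
             record e as a tree edge and set U ← U ∪ cl_C(v)
(11)       otherwise record e as the exit of C and stop
(12)     add the edges recorded in this round to A
(13)   h ← (1+ε)h
(14) prune A, as described in the text, and return the result K
```
*Figure 1: The final value of $U$ is the moat of $C$.*

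Number the rounds consecutively through all windows. Let $\mathcal F_j$ be the family at the start of round $j$, let $q_j$ be its number of cores, and let $\Pi_j$ be its partition into atoms. The moats of a round are disjoint, and each belongs to the halo of its core.

A moat is built as a chain $C=U_0\subset U_1\subset\dots\subset U_p=U$. Its *blocks* are $B_0=C$ and $B_s=U_s\setminus U_{s-1}$; each is a union of atoms of $\Pi_j$. The $s$-th tree edge runs from an earlier block to a vertex $v_s\in B_s$. The blocks therefore form a tree rooted at $B_0$, and

$$
\text{every member of the halo that contains }v_s\text{ contains }B_s.\tag{4}
$$

To prune, we visit the rounds in reverse order, starting with no edges. Let $K_{j+1}$ be the edges kept from the rounds after $j$. Obtain $X_j$ from the set of exits of round $j$ by dropping one edge of each cycle that they form when the moats are contracted. Then $K_j$ consists of

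- the edges of $K_{j+1}\cup X_j$, and
- in each moat of round $j$, the tree paths from the root to all blocks that contain an end of an edge of $K_{j+1}\cup X_j$.

The output is $K=K_1$.

### 2.2 Algorithm Analysis.

**Theorem 2.1** *`Cover` returns a cover of cost at most $(3+6\epsilon)\tau$ after $O(\epsilon^{-1}\log^2m)$ rounds.*

We first describe what one round achieves.

**Lemma 2.2** *Each moat of round $j$ lies in an atom of $\Pi_{j+1}$. If $C$ has an exit in round $j$, then no member of its halo belongs to $\mathcal F_{j+1}$.*

*Proof:* By (4) and induction on $s$, a halo member crossed by no tree edge of the moat $U$ contains $U$. Thus $U$ is a core of the subfamily of $\mathcal F_j$ not crossed by these edges. That subfamily includes $\mathcal F_{j+1}$, so Lemma 1.3 gives the first claim.

Suppose that a halo member $S$ lies in $\mathcal F_{j+1}$. It contains $U$, and hence the outer end $v$ of the exit. Thus $\mathrm{cl}_C(v)$ exists and lies in $S$. By line (10), it meets another moat. By the first claim, $S$ contains that moat and so a second core, a contradiction. ∎

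**Lemma 2.3** *A window has at most $1+\log_2n$ rounds. If it has height $h$ and leaves $q'$ cores, then it raises $\sum y_S$ by at least $hq'$.*

*Proof:* Consider a core that is awake in round $j+1$ of the same window. Every core of round $j$ inside it was awake and had an exit, since otherwise it would contain a vertex of depth $h$. By Lemma 2.2 there are at least two such cores. So the number of awake cores at least halves.

When the window ends, each core contains a vertex of depth $h$. The sets that contributed to this depth lie in that core, again by Lemma 2.2. Distinct cores are disjoint. ∎

**Lemma 2.4** *$K_j$ covers $\mathcal F_j$.*

*Proof:* We use downward induction on $j$. Suppose that no edge of $K_j$ crosses $S\in\mathcal F_j$. Take a moat $U$ of round $j$, and uncross it with $S$. For one of the choices
$$(W,S')=(S\cap U,\ S\cup U)\qquad\text{or}\qquad(W,S')=(U\setminus S,\ S\setminus U),$$
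both sets are in $\mathcal F_j$.

The set $W$ belongs to the halo of the core of $U$, and no kept tree edge of $U$ crosses it. By (4), $W$ contains all blocks of the kept subtree, and hence every end in $U$ of an edge of $K_j$. Since $S$ and $S'$ differ only on $U\setminus W$, no edge of $K_j$ crosses $S'$.

Doing this for each moat gives a member of $\mathcal F_j$ that splits no moat and is not crossed by $K_j$. No tree edge crosses it. No exit crosses it either, since a dropped exit closes a cycle with moats and edges of $X_j$. This member lies in $\mathcal F_{j+1}$ and is not crossed by $K_{j+1}$, contrary to the induction hypothesis. ∎

The cover $K$ need not be minimal, so the usual witness-set argument of [21] does not apply. The next lemma takes its place.

**Lemma 2.5** *A window of height $h$ that starts with $q$ cores places a total load of at most $3hq$ on $K$.*

*Proof:* Let $i$ be the first round of the window. Mark one vertex in each of its $q$ cores, and call a set *marked* if it contains a marked vertex. Every member of $\mathcal F_j$ with $j\ge i$ is marked.

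In this proof we count only the dual raised in this window, so loads and depths stay constant once it ends. For $j\ge i$, let $\ell_j(e)$ be the load placed on $e$ in round $j$. Let $\pi_j(v)$ be the largest depth, at the start of round $j$, in the atom of $\Pi_j$ containing $v$. Then $\pi_j\le\pi_{j+1}\le h$, and by Lemma 2.2, $\pi_j$ vanishes on unmarked atoms. Put
$$
\Phi_j=\sum_{e=vw\in K_j}\Big(\pi_j(v)+\pi_j(w)+\sum_{l\ge j}\ell_l(e)\Big).
$$
An edge receives no load after the round in which it is recorded. Hence $\Phi_i$ is the load that we must bound. After the last round, $\Phi$ is zero.

Let $\Pi'_j$ arise from $\Pi_j$ by merging each moat of round $j$ into one part. Let $a_j$ and $a_j'$ count the marked parts of $\Pi_j$ and $\Pi_j'$. We will prove

$$
\Phi_j-\Phi_{j+1}\le h\,\big[(q_j-q_{j+1})+2(a_j-a_{j+1})\big].\tag{5}
$$

Since $q_i=a_i=q$, summing (5) over $j\ge i$ proves the lemma.

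*Charging.* Call a kept tree edge of round $j$ *special* if the block that it enters is marked, and *ordinary* otherwise. An edge $e=vw\in K_j$ contributes $g(e)=\pi_j(v)+\pi_j(w)+\ell_j(e)$ to $\Phi_j$, in addition to its later loads.

To each end $p$ of an edge of $K_j$ that is not ordinary, charge $\pi_j(p)$ and the dual raised in round $j$ on sets containing $p$. If $p$ is in a moat, also charge to it $g(e)$ for each edge $e$ on the tree path to its block from the nearest marked ancestor block $B_s$. This path is empty if the block of $p$ is marked.

Every ordinary edge lies on one of these paths. To see this, follow the kept subtree downward from it until reaching the tail of a special edge or an end of an edge of $K_{j+1}\cup X_j$. So the charges add up to at least $\sum_{e\in K_j}g(e)$.

We claim that the charge of $p$ is at most $\pi_{j+1}(p)$. Outside the moats the charge is just $\pi_j(p)$. Inside a moat, block indices increase along the path. For each $s'\ge s$, therefore, either $U_{s'}$ contains $p$ or exactly one path edge crosses $U_{s'}$. The sets with $s'<s$ contribute nothing. Every $\pi_j$ term vanishes except one, at a vertex $v\in B_s$. The charge is thus $\pi_j(v)$ plus the dual raised in this round on sets containing $B_s$. This is the new depth of a vertex in $B_s$, and that vertex shares an atom of $\Pi_{j+1}$ with $p$. The claim follows.

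The charges at ends of $K_{j+1}$ are now paid for by $\Phi_{j+1}$. Every other charge is at most $h$, and it is zero in an unmarked part of $\Pi'_j$. Hence
$$
\Phi_j-\Phi_{j+1}\le h\,(2\sigma+|X_j|+\xi),
$$
where $\sigma$ counts the special edges and $\xi$ counts the edges of $X_j$ with both ends in marked parts of $\Pi_j'$.

*Counting.* A moat with $b$ marked blocks has at most $b-1$ special edges. Therefore $\sigma\le a_j-a'_j$.

Direct each exit away from a moat that chose it. A moat then has out-degree at most one, and other parts of $\Pi'_j$ have out-degree zero. Any cycle thus passes through moats only, so $X_j$ is a forest on $\Pi'_j$. Each of its edges lies within an atom of $\Pi_{j+1}$. This gives $\xi\le a'_j-a_{j+1}$.

Finally, let $\mu$ count the cores of round $j+1$ that contain at least two cores of round $j$. Then $\mu\le a'_j-a_{j+1}$. Every other core of round $j+1$ contains a core that had no exit, by Lemma 2.2. So $|X_j|\le q_j-q_{j+1}+\mu$. These three bounds give (5). ∎

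*Proof of Theorem 2.1:* Let window $w$ have height $h_w$ and start with $q^{(w)}$ cores. If it leaves a core, then $h_w\le\tau\le m\beta$ by Lemma 2.3. There are thus $O(\epsilon^{-1}\log m)$ windows, each with $O(\log m)$ rounds.

Lemma 2.4 shows that $K$ is a cover. Its edges are tight, so Lemmas 2.5 and 2.3 give
$$
c(K)\le3\sum_wh_wq^{(w)}\le3\epsilon\beta+3(1+\epsilon)\sum_{w\ge2}h_{w-1}q^{(w)}\le(3+6\epsilon)\tau.\qquad∎
$$

## 3 Halos of Minimum Cut Families

Let $\Gamma$ be a hypergraph with positive integer capacities and $O(m)$ vertex-hyperedge incidences. Suppose that there are $O(m)$ demand pairs, all within a terminal set $Z$, and let $\mathcal F$ be the family (3). Graphs suffice for Theorem 1.1; hypergraphs are needed for Theorem 1.2.

**Theorem 3.1** *A round of `Cover` on $\mathcal F$ can be carried out with $O(\log m)$ cut tree computations, maximum flow computations of total size $O(m\log^2m)$, and $m\log^{O(1)}m$ further time. The cut trees need only represent cuts of capacity less than $4r$.*

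Call a demand pair *critical* if $r(a,b)-\lambda(a,b)=D$. The members of $\mathcal F$ are exactly the minimum cuts of critical pairs.

We first dispose of disconnected hypergraphs. Call a component *free* if it contains no end of a critical pair. Every other component contains a member of $\mathcal F$. A minimum cut of a pair splits no component except one that contains both ends. This gives two cases for a component $W$ that is not free.

- If $W$ contains no critical pair, then it is a core. Its halo consists of the unions of $W$ with free components.
- If $W$ contains a critical pair, then it contains at least two cores. Their halos are obtained by solving the problem within $W$ and adding arbitrary free components.

We may therefore assume, until the proof of Theorem 3.1, that $\Gamma$ is connected and has a critical pair.

### 3.1 Nested Traces.

For each end $a$ of each critical pair $ab$, consider the class $\{v\in Z:\lambda(a,v)>\lambda(a,b)\}$. These classes are components of a cut tree after light edges are deleted, so they form a laminar family. For each minimal class, choose an end $a$ that defines it. Let $R$ be the set of chosen vertices.

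Replace each end of each critical pair by a vertex of $R$ in its class. The minimum cuts of the pair do not change. A minimal class contains just one vertex of $R$, so every $v\in R$ now lies in a critical pair $vv'$ with

$$
\lambda(v,v')=\max_{w\in R\setminus\{v\}}\lambda(v,w).\tag{6}
$$

This step takes near-linear time, given a cut tree.

The *trace* of $S$ is $S\cap R$. Let $\rho(S)$ be the largest $\lambda(a,b)$ over pairs $a,b\in R$ separated by $S$. Let $\mathcal M$ consist of the sets that split $R$ and satisfy $d(S)=\rho(S)$. These are the minimum cuts of all pairs in $R$, so $\mathcal F\subseteq\mathcal M$. The family $\mathcal M$ is uncrossable, being of the form (3) for the requirements $\lambda(a,b)+1$.

**Lemma 3.2** *$\mathcal M$ and $\mathcal F$ have the same cores. Each core contains exactly one vertex of $R$.*

*Proof:* Let $S$ be a minimum $v$-$w$ cut, with $v\in R\cap S$ and $w\in R\setminus S$. We show that $S$ contains a member of $\mathcal F$. If $v'\notin S$, then $S$ is a minimum $v$-$v'$ cut by (6). Otherwise, let $W$ be the side of a minimum $v$-$v'$ cut that omits $w$. Then $d(S\cup W)\ge d(S)$, so (1) shows that $S\cap W$ is a minimum $v$-$v'$ cut.

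Every member of $\mathcal M$ meets $R$. A core with two vertices of $R$ would be split by a minimum cut between them, contrary to Lemma 1.3. ∎

Let $T$ be the set of vertices of $R$ that lie in cores. We name each core by its vertex in $T$. By (6), $t\in T$ exactly when the minimum capacity of a set with trace $\{t\}$ is $\lambda(t,t')$.

**Lemma 3.3** *Let $a,b\in R$, and let $P\subseteq Q$ be minimum $a$-$b$ cuts containing $a$. If $Q\setminus P$ contains no core, then every $v\in R\cap(Q\setminus P)$ satisfies $\lambda(a,v)=\lambda(v,b)=\lambda(a,b)$.*

*Proof:* Let $W$ be a minimum $v$-$a$ cut containing $v$, and suppose that $d(W)<\lambda(a,b)$. Then $b\notin W$. Since $W\cup Q$ separates $a$ from $b$, (1) gives $d(W')\le d(W)$ for $W'=W\cap Q$. Since $P\setminus W'$ also separates $a$ from $b$, (2) gives $d(W'\setminus P)\le d(W')$. So $W'\setminus P$ is a member of $\mathcal M$ inside $Q\setminus P$, which is impossible.

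Hence $\lambda(a,v)\ge\lambda(a,b)$, and therefore also $\lambda(v,b)\ge\lambda(a,b)$. The cuts $P$ and $Q$ give the opposite inequalities. ∎

**Lemma 3.4** *The traces of the members of a halo of $\mathcal M$ form a chain.*

*Proof:* Suppose that $P,Q$ lie in one halo, and that $w\in P\setminus Q$ and $v\in Q\setminus P$ belong to $R$. It suffices to prove

$$
\rho(P\setminus Q)+\rho(Q\setminus P)\ge d(P)+d(Q).\tag{7}
$$

Indeed, (2) and (7) would put $P\setminus Q$ in $\mathcal M$, although it contains no core.

Choose pairs in $R$ such that $P$ is a minimum $a$-$a'$ cut containing $a$, and $Q$ is a minimum $b$-$b'$ cut containing $b$.

Suppose first that $b\in P$ and $a'\notin Q$. By (1), $P\cap Q$ is a minimum $b$-$b'$ cut and $P\cup Q$ is a minimum $a$-$a'$ cut. Apply Lemma 3.3 to $P\cap Q\subseteq Q$ and to $P\subseteq P\cup Q$. This gives $\lambda(b,v)=d(Q)$ and $\lambda(v,a')=d(P)$. Since $P$ separates $b$ from $v$ and $Q$ separates $v$ from $a'$, we get $d(P)=d(Q)$. Now $P\cap Q\subseteq P$ are minimum $b$-$v$ cuts. A third application gives $\lambda(w,v)=d(P)$, which proves (7). The case $a\in Q$, $b'\notin P$ is symmetric.

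In the remaining cases, $P\setminus Q$ contains $a$ or $b'$, and $Q\setminus P$ contains $b$ or $a'$. If these two vertices can be taken from different pairs, then (7) is immediate. Otherwise, by symmetry, $b'\in P\setminus Q$, $b\in Q\setminus P$, $a\in P\cap Q$ and $a'\notin P\cup Q$. Then $Q$ separates $a$ from $a'$, so $d(P)\le d(Q)$. Both terms on the left of (7) are at least $\lambda(b,b')=d(Q)$. ∎

### 3.2 Finding the Traces.

Number the vertices of $T$ in binary. For each bit position and each value of that bit, give weight $2$ to the vertices of $T$ having that value and weight $3$ to the others. Multiply the capacities of $\Gamma$ by $4$. Join a new terminal $z$ to each $t\in T$ by an edge whose capacity is the weight of $t$. Compute a cut tree and root it at $z$. This yields $O(\log m)$ trees.

*Select* a subtree if it contains exactly one vertex of $T$ and separates a critical pair $ab$ with $\lambda(a,b)=\lfloor\omega/4\rfloor$, where $\omega$ is the weight of the edge above it. Processing the pairs in decreasing order of $\lambda$, with path compression, finds the selected subtrees in near-linear time.

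**Lemma 3.5** *The traces of the selected subtrees containing $t$ are exactly the traces of the halo of $t$ in $\mathcal F$.*

*Proof:* A selected subtree is realized by a set of capacity $\lfloor\omega/4\rfloor$ in $\Gamma$. That set is a minimum cut of a critical pair and contains one core, so it belongs to the halo.

Conversely, let $S$ be in the halo, with trace $Y$. Among the pairs $a\in Y$, $b\in R\setminus Y$ with $\lambda(a,b)=d(S)$, choose one that is separated by the fewest traces in the chain of Lemma 3.4 for $t$.

We claim that every minimum $a$-$b$ cut $S'$ with $S'\cap T=\{t\}$ has trace $Y$. Traces are nested, so $a\in S'$. Suppose that $v\in R$ lies in exactly one of $S$ and $S'$. Lemma 3.3, applied to $S\cap S'\subseteq S\cup S'$, gives $\lambda(a,v)=\lambda(v,b)=d(S)$. Replace $a$ by $v$ if $v\in Y$, and replace $b$ by $v$ otherwise. Every trace of the chain that separates the new pair separates the old one, and the trace of $S'$ no longer separates it. This contradicts the choice of the pair.

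Minimum $a$-$b$ cuts containing $a$ are closed under intersection, and each contains a core. Intersecting with $S$ shows that they all contain $t$. Likewise, those that contain $b$ and just one vertex of $T$ all contain the same vertex $t^*\ne t$. Take a tree in which $t$ has weight $2$ and $t^*$, if it exists, has weight $3$.

In this hypergraph $S$ has capacity $4d(S)+2$. Any $a$-$b$ cut that is not minimum in $\Gamma$, or whose side omitting $z$ contains two vertices of $T$, has capacity at least $4d(S)+4$. So the side omitting $z$ of each minimum $a$-$b$ cut meets $T$ in $\{t\}$, and has trace $Y$ by the claim. The lightest tree edge between $a$ and $b$ gives the required subtree. ∎

Within one tree, the selected subtrees for different cores are disjoint. All chains can thus be listed, by successive differences, in near-linear time.

### 3.3 Computing Closures.

Call a set *$Y$-minimum* if it has minimum capacity among the sets with trace $Y$. By (1), there is a largest such set $M(Y)$. Let $N(Y)$ be the set of vertices reachable from $Y$ through hyperedges contained in $M(Y)$. The other components formed by these hyperedges within $M(Y)$ are its *pockets*.

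Since $\delta(N(Y))\subseteq\delta(M(Y))$, the set $N(Y)$ is also $Y$-minimum, and

$$
\delta(N(Y))=\delta(M(Y))\supseteq\delta(L)\quad\text{for every pocket }L.\tag{8}
$$

A connected graph has no pockets.

**Lemma 3.6** *Let $Y_1,\dots,Y_p$ be disjoint nonempty subsets of $R$. Each vertex lies in at most two of the sets $N(Y_i)$. Flow computations of total size $O(m\log m)$ find these sets, together with a collection of candidate pockets with the following properties.*

- *Each vertex lies in $O(\log m)$ candidates.*
- *Given $i$ and $v$, at most one candidate $L\ni v$ is identified in polylogarithmic time. The vertex $v$ lies in a pocket of $M(Y_i)$ if and only if $L$ exists and $\delta(L)\subseteq\delta(N(Y_i))$. In that case $L$ is the pocket.*

*Proof:* Let $P$ and $Q$ be minimum sets for disjoint traces. Then $P\setminus Q$ and $Q\setminus P$ have the same traces as $P$ and $Q$. So they are minimum too, and (2) is an equality for each hyperedge. In particular:

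($*$) A hyperedge that meets $P\cap Q$ and the complement of $P\cup Q$ meets both $P\setminus Q$ and $Q\setminus P$.

Suppose that three sets $N_1,N_2,N_3$ have a common vertex. Following hyperedges from $Y_1$ to it, we find $e\subseteq N_1$ with one vertex in $N_2\cap N_3$ and another outside it. By ($*$) for $N_1\setminus N_3$ and $N_2\setminus N_3$, the hyperedge $e$ avoids $N_2\setminus N_3$. Symmetrically it avoids $N_3\setminus N_2$. This contradicts ($*$) for $N_2$ and $N_3$.

Arrange the indices in a balanced binary tree. For a node $I$, let $M_I$ and $N_I$ be the sets for the trace $\bigcup_{i\in I}Y_i$. If $J$ is a child of $I$, then (1) shows that $M_J\subseteq M_I$, and hence $N_J\subseteq N_I$. It also shows that $M_J\cap N_I$ is the largest minimum set for $J$ inside $N_I$.

One flow computation, with $V\setminus N_I$ contracted, finds $M_J\cap N_I$ and thereby $N_J$. At the root we use all of $V$. Record as candidates at $J$ the components of $M_J\cap N_I$ that lie outside $N_J$. By the overlap bound, each level has total size $O(m)$.

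The candidates recorded at the ancestors of a leaf $i$ are disjoint, and we identify the one containing $v$. Let $L$ be a pocket of $M(Y_i)$. It is connected and lies in $M_I$ for every ancestor $I$, so it is either inside $N_I$ or disjoint from it. Let $J$ be the highest ancestor for which it is disjoint. By (8), every hyperedge of $\delta(L)$ meets $N_J$, and so cannot be contained in $M_J$. Hence $L$ is recorded at $J$.

Conversely, suppose that the identified candidate satisfies $\delta(L)\subseteq\delta(N(Y_i))$. Then $N(Y_i)\cup L$ is $Y_i$-minimum, so $L\subseteq M(Y_i)$. By (8), $L$ is a pocket. ∎

Fix $t\in T$. Let $Y^1\subset\dots\subset Y^p$ be the traces of its halo in $\mathcal F$. The halo consists exactly of the $Y^i$-minimum sets, for $1\le i\le p$. Let $\alpha_i$ be their capacity, and put $\alpha_0=0$. Write $M_t=M(Y^p)$ and $N_t=N(Y^p)$. By Lemma 1.3, $M_t$ is the union of the halo.

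We build a network on $N_t$ with a new source $s$, and with $V\setminus N_t$ contracted to a sink.

- Each hyperedge $e$ meeting $N_t$ becomes an arc $e^-\to e^+$ of the same capacity, with infinite arcs $v\to e^-$ and $e^+\to v$ for $v\in e$, as in [16].
- Each layer $Y^i\setminus Y^{i-1}$, where $Y^0=\emptyset$, is tied together by a cycle of infinite arcs. Choose a vertex $w_i$ in it, and add infinite arcs $s\to w_1$ and $w_{i+1}\to w_i$.
- Let $b_i=\alpha_i-\alpha_{i-1}$. If $b_i>0$, add an arc of capacity $b_i$ from $s$ to $w_i$. If $b_i<0$, add an arc of capacity $-b_i$ from $w_i$ to the sink.

Compute a maximum flow. For a set $W$ of nodes, let $\mathrm{reach}(W)$ be the set of vertices of $N_t$ reachable from $W\cup\{s\}$ in the residual network.

**Lemma 3.7** *The core of $t$ is $\mathrm{reach}(\emptyset)$. If $v\in N_t$, then $\mathrm{cl}_t(v)=\mathrm{reach}(\{v\})$. If $v$ lies in a pocket $L$ of $M_t$, then*
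$$\mathrm{cl}_t(v)=L\cup\mathrm{reach}(\{e^-:e\in\delta(L)\}).$$

*Proof:* A set $S\subseteq N_t$ extends to a finite cut exactly when its trace is some $Y^i$. Its cheapest extension then has capacity
$$d(S)-\alpha_i+\sum_l\max\{b_l,0\}.$$
So the minimum cuts restrict to exactly the halo members inside $N_t$. Minimum cuts are the source sides that no residual arc leaves [20]. This proves the first two statements.

Now let $S$ be a halo member containing $v\in L$. By (8), the $Y^p$-minimum set $S\cup N_t$ is crossed by all of $\delta(N_t)$, and therefore by nothing else. Hence $L\subseteq S$. The member $S'=S\cap N_t$ has the same trace and capacity as $S$, and (8) gives $\delta(S')\subseteq\delta(S)$. So $\delta(S')=\delta(S)$, and $S'$ meets every hyperedge of $\delta(L)$.

Conversely, if a halo member $S'\subseteq N_t$ meets all these hyperedges, then $\delta(S'\cup L)\subseteq\delta(S')$, and $S'\cup L$ is a member.

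Finally, for $e\in\delta(L)$ the node $e^+$ is on the sink side of every finite cut. A minimum cut thus has $e^-$ on its source side exactly when that side contains a vertex of $e$. The formula follows. ∎

*Proof of Theorem 3.1:* In each component, a cut tree gives the critical pairs and $R$. Lemma 3.6, applied to the singletons of $R$, gives $T$. Lemma 3.5 gives the chains of traces.

Assign each $t$ to a tree in which its largest trace appears. The largest traces assigned to one tree are disjoint. So $O(\log m)$ applications of Lemma 3.6 give all sets $N_t$ and all candidate pockets. The networks of Lemma 3.7 have total size $O(m\log m)$.

Lines (6)–(11) are run as in Dijkstra's algorithm. A heap holds the edges leaving $U$, keyed by the time at which they become tight. Moats are disjoint, so each edge enters a heap at most twice in the round. The residual search for $t$ is resumed at each closure query and scans each arc at most once.

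When a vertex joins a moat, we flag the free component and the candidate pockets containing it. The test in line (10) therefore never has to list a free component or a pocket. Such a set is listed only when it joins a moat. The test $\delta(L)\subseteq\delta(N_t)$ is charged to $L$ if the query succeeds. A failed query ends the growth of $t$ and is charged to the size of its network. ∎

## 4 Integral Network Design

### 4.1 Edge Connectivity.

We use two published results. For graphs with polynomially bounded integer capacities, maximum flows [2] and cut trees on all vertices [1] can be computed deterministically in $m^{1+o(1)}$ time.

*Proof of Theorem 1.1:* Replace the demands by a maximum spanning forest of the demand graph, which leaves $f$ unchanged. Truncate $u$ at $r$. Start with $x=u$ on the edges of cost zero and $x=0$ elsewhere.

For $D=\Delta,\dots,1$, suppose that no constraint is violated by more than $D$. Let $\mathcal F$ be the family (3) for the capacities $x$, and let $E'=\{e:x(e)<u(e)\}$. If $\mathcal F$ is nonempty, run `Cover` with parameter $\epsilon/6$ and add one copy of each edge that it returns. The violation drops to at most $D-1$, and $x\le u$ still holds.

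Let $x^*$ be optimal for (LP). The vector $\max\{x^*-x,0\}/D$ is supported on $E'$ and is a fractional cover of $\mathcal F$. So $\tau\le\mathrm{OPT}/D$. Summing the bound of Theorem 2.1 over $D$ gives the stated cost.

Each family $\mathcal F(A)$ is of the form (3), with the capacities of $A$ raised by one. Theorem 3.1 therefore applies to every round. A binary search with $O(\log m)$ cut trees finds $\beta$, and pruning takes linear time per round. There are $O(\Delta\,\epsilon^{-1}\log^2m)$ rounds in all, each taking $m^{1+o(1)}$ time. ∎

### 4.2 Element Connectivity and Vertex Connectivity.

We use two further results.

- Given a graph, terminals and a threshold $\kappa$, the Monte Carlo algorithm of Pettie, Saranurak and Yin [19] builds a cut tree for the element cuts of size less than $\kappa$. Terminals of connectivity at least $\kappa$ share a node. With the flow algorithm of [2], it takes $\kappa^{O(1)}m^{1+o(1)}$ time.
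- Chuzhoy and Khanna [4] sample $O(r^3\log n)$ subsets of the terminals of a vertex connectivity instance. Each subset defines an element connectivity instance whose optimum is no larger than the original one. With high probability, any union of feasible solutions to these instances is feasible for the original.

*Proof of Theorem 1.2:* Given an element connectivity instance, replace each nonterminal end of each edge by a new vertex, called a port. For each nonterminal, add a permanent hyperedge of capacity one consisting of its ports. By Menger's theorem, the minimum cut between two terminals in the hypergraph formed by these hyperedges and the chosen edges equals their element connectivity.

We run the algorithm of Section 4.1 with $u=1$, including the permanent hyperedges in $d$. The proof of the cost bound applies with $x^*$ an optimal integer solution.

It remains to supply the cut trees. The hypergraphs of Section 3 now have capacities at most $4$, and each port lies in at most two hyperedges. Represent each hyperedge by as many nonterminal nodes as its capacity. Join these nodes to the terminals of the hyperedge, and to the nodes of every hyperedge that shares a port with it. The resulting graph has size $O(m)$. For every bipartition of the terminals, its minimum element cut equals the minimum hypergraph cut. So [19], with $\kappa=4r$, provides the trees that Theorem 3.1 needs.

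This proves the first statement. Applying it, with $\epsilon=1$, to the instances of [4] proves the second. ∎

## References

[1] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan, and W. Yuan. Deterministic almost-linear-time Gomory-Hu trees. arXiv:2507.20354, 2025.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

[3] P. Chalermsook, C.-C. Huang, D. Nanongkai, T. Saranurak, P. Sukprasert, and S. Yingchareonthawornchai. Approximating $k$-edge-connected spanning subgraphs via a near-linear time LP solver. arXiv:2205.14978, 2022.

[4] J. Chuzhoy and S. Khanna. An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design. *Theory of Computing*, 8, 2012.

[5] R. Cole, R. Hariharan, M. Lewenstein, and E. Porat. A faster implementation of the Goemans-Williamson clustering algorithm. In *SODA*, 2001.

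[6] Y. Dinitz and A. Vainshtein. The connectivity carcass of a vertex subset in a graph and its incremental maintenance. In *STOC*, 1994.

[7] J. Fakcharoenphol and B. Laekhanukit. An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem. *SIAM J. Comput.*, 41, 2012.

[8] A. E. Feldmann, J. Könemann, K. Pashkovich, and L. Sanità. Fast approximation algorithms for the generalized survivable network design problem. arXiv:1604.07049, 2016.

[9] L. Fleischer. A fast approximation scheme for fractional covering problems with box constraints. Manuscript, 2004. Extended abstract in *SODA*, 2004.

[10] L. Fleischer, K. Jain, and D. P. Williamson. An iterative rounding 2-approximation algorithm for the element connectivity problem. In *FOCS*, 2001.

[11] H. N. Gabow, M. X. Goemans, and D. P. Williamson. An efficient approximation algorithm for the survivable network design problem. *Math. Programming*, 82, 1998.

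[12] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *SODA*, 1994.

[13] Z. He, S.-E. Huang, and T. Saranurak. Cactus representations in polylogarithmic max-flow via maximal isolating mincuts. In *SODA*, 2024.

[14] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21, 2001.

[15] K. Jain, I. Măndoiu, V. V. Vazirani, and D. P. Williamson. A primal-dual schema based approximation algorithm for the element connectivity problem. *J. Algorithms*, 45, 2002.

[16] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3, 1973.

[17] C. Lenzen and B. Patt-Shamir. Improved distributed Steiner forest construction. In *PODC*, 2014.

[18] Z. Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Trans. Algorithms*, 9, 2012.

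[19] S. Pettie, T. Saranurak, and L. Yin. Optimal vertex connectivity oracles. In *STOC*, 2022.

[20] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study*, 13, 1980.

[21] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 15, 1995.

[22] Z. Zhou. Minimum-cost $k$-arborescence packing in $\tilde O(km+k^4n)$ time. arXiv:2611.08256, 2026.
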